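\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\asinh}{\operatorname{asinh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Detection limits for $L^1$ distances]{Detection limits for the phylogenetic Kantorovich-Rubinstein metric and every other $L^1$ distance between means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Microbial communities are often compared by placing sequence reads on a reference tree and computing a Kantorovich-Rubinstein (KR) distance. When the placements are uncertain, this distance can be any $L^1$ distance between mean feature vectors. We determine how small a difference in such a distance can be detected from independent reads with finitely many possible types. For every such distance, every null distribution and every sample size, the optimal goodness-of-fit radius is given, up to absolute constants, by an explicit convex program. It is attained by a reweighted quadratic statistic together with a linear one. Only three kinds of alternative limit detection: a rare type, a bounded random tilt, and a random division into clumps. This extends the instance-optimal theory of Valiant and Valiant from total variation to weighted UniFrac on any tree, its $L^p$ versions for $1\le p\le2$, sliced KR distances and kernel distances. For two unknown distributions and samples of sizes $m\ge n$, we show that the worst-case radius has the order of the worst-case goodness-of-fit radius for $n$ reads plus the worst-case error of an empirical distribution of $n\sqrt m$ reads.
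\end{abstract}

\maketitle

\section{Introduction}

A sequencing experiment returns finitely many reads, so some differences between microbial communities will escape any analysis. The weighted UniFrac distance (Lozupone et al., 2007) is a standard way of measuring these differences. Evans and Matsen (2012) identified it with the Kantorovich-Rubinstein (KR) metric on a phylogenetic tree, extended it to reads of uncertain position, and studied the null distribution of the resulting test statistic. We consider the complementary question of power. How far from a given community must another be before $n$ reads can tell them apart, and which test does this?

Subsection~\ref{SS:distances} explains why uncertain placements lead to a large class of distances. Subsection~\ref{SS:limits} defines the detection limits and reviews what is known about them. Subsection~\ref{SS:overview} states the results.

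\subsection{Placements and distances of $L^1$ type}
\label{SS:distances}

Let $\X$ be a finite set of read types. A \emph{community} is a probability distribution $P$ on $\X$, and reads are independent draws from it. Let $T$ be a finite rooted tree with length measure $\lambda$, and write $\tau(u)$ for the subtree below $u\in T$. A placement method assigns to each type $x$ a probability distribution $\pi_x$ on $T$. This is a \emph{point placement} if $\pi_x$ is a point mass, and a \emph{spread placement} in general. By the formula of Evans and Matsen, the KR distance between $\sum_xP(x)\pi_x$ and $\sum_xQ(x)\pi_x$ is
\[
\int_T\Big|\sum_x\big(P(x)-Q(x)\big)\pi_x(\tau(u))\Big|\,\lambda(du).
\]

We say that a distance is of \emph{$L^1$ type} if it has the form
\[
Z(P,Q)=\|\E_P\phi-\E_Q\phi\|
\]
for a map $\phi$ from $\X$ into an $L^1$ space. It may vanish for some $P\ne Q$. Because $\X$ is finite, we can replace $L^1$ by $\R^d$ with the norm $\|y\|=\sum_u|y_u|$, at the cost of a factor arbitrarily close to one. We do so throughout.

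Up to scale, every such distance comes from spread placements on a star. Indeed, translate and shrink $\phi$ until its coordinates are non-negative with sum at most one. Let $\pi_x$ put mass $\phi_u(x)$ on leaf $u$ and the remaining mass at the center. A theory for spread placements must therefore cover the whole class.

The class contains total variation and sliced KR distances. Since $L^p$ embeds isometrically in $L^1$ for $1\le p\le2$, it also contains the distances $Z_p$ of Evans and Matsen for these $p$, and every kernel distance in the sense of Gretton et al.\ (2012).

\subsection{Detection limits}
\label{SS:limits}

Let $r_n(P)$ be the infimum of those $\varepsilon>0$ for which a possibly randomized test on $n$ reads does both of the following. It accepts with probability at least $2/3$ under $P$, and it rejects with probability at least $2/3$ under every $Q$ with $Z(P,Q)>\varepsilon$. Put $r_n=\sup_Pr_n(P)$. Define $r_{m,n}$ in the same way for a test that sees $m$ reads from an unknown $P$ and $n$ reads from an unknown $Q$, and that must accept whenever $P=Q$.

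For total variation, Valiant and Valiant (2017) found that $r_n(P)$ is governed by a truncated $2/3$-norm of $P$. Results that hold separately for each $P$ are called \emph{instance-optimal} or \emph{local}. Their theorem was developed further by Blais, Canonne and Gur (2019), by Balakrishnan and Wasserman (2019), and in the preprint \emph{Tilt and Hide} (2026). Chhor and Carpentier (2022) treat $\ell^p$ distances between probability vectors for $1\le p\le2$. The two-sample limit for total variation is due to Chan et al.\ (2014) when $m=n$, and to Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016) for unequal sizes.

In those discrete problems each observation contributes to one coordinate of $\phi$. A placed read contributes to every branch above it, so the coordinates are strongly dependent. For KR distances, Do Ba et al.\ (2011) give worst-case bounds on cubes and trees, and Deng, Li and Wu (2017) give goodness-of-fit bounds with logarithmic gaps. Lee, Kim and Park (2026) remove logarithmic factors from worst-case bounds of both papers. Bun, Desai and Ferreira Pinto (2026) study testing against general classes of distinguishers. We know of no earlier determination of $r_n(P)$ up to constants for all $P$ on all trees, even for point placements.

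\subsection{Overview of results}
\label{SS:overview}

The symbols $\lesssim$ and $\asymp$ hide absolute constants only. In particular, the constants do not depend on $\X$, $d$, $\phi$, $P$ or the sample sizes. Put
\[
\Delta=\max_{x,y}\|\phi(x)-\phi(y)\|,\qquad \phi_P=\phi-\E_P\phi,
\]
and assume that $\Delta>0$. For kernels on $\X\times\X$, write
\[
\langle K,G\rangle_P=\sum_{x,y}K(x,y)G(x,y)P(x)P(y),\qquad \|K\|_P^2=\langle K,K\rangle_P.
\]

There are three natural ways of changing $P$ without being noticed. The first is to add mass of order $1/n$ at one distant type. This moves $P$ a distance of order $\Delta/n$.

The second is to \emph{tilt} $P$ by a random field. Let $\G_n(P)$ be the compact convex set of non-negative definite kernels $G$ with $\max_xG(x,x)\le1$ and $\|G\|_P\le1/n$. Put
\[
A_n(P)=\max_{G\in\G_n(P)}\E\Big\|\sum_x\gamma(x)P(x)\phi_P(x)\Big\|,
\]
where $\gamma$ is the centered Gaussian field with covariance $G$.

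The third is to gather the mass at $x$ into \emph{clumps} of size $t(x)$. Put
\[
B_n(P)=\sup_{t>0,\ \E_Pt\le n^{-2}}\E\Big\|\sum_xt(x)\nu_x\phi_P(x)\Big\|,
\]
where the $\nu_x$ are independent Poisson variables with means $P(x)/t(x)$.

To build a test, choose weights $a\in(0,\infty)^d$, a vector $z\in\R^d$ and an approximation $\psi:\X\to\R^d$ to $\phi-z$. Set $K(x,y)=\sum_u\psi_u(x)\psi_u(y)/a_u$ and
\begin{equation}
\label{eq:program}
R_n(P)=\inf_{a,\psi,z}\Big\{\sum_ua_u+\frac{\|K\|_P}{n}+\frac{\max_xK(x,x)}{n^2}+\E_P\|\phi-z-\psi\|\Big\}.
\end{equation}
This is a convex program. Indeed, $\|K\|_P$ is the supremum of $\langle K,G\rangle_P$ over non-negative definite $G$ with $\|G\|_P\le1$, and a non-negative quadratic form in $\psi_u$ divided by $a_u$ is jointly convex.

\begin{theorem}
\label{thm:local}
For every distance of $L^1$ type on a finite set, every $P$ and every $n\ge1$,
\[
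r_n(P)\asymp\frac\Delta n+A_n(P)+B_n(P)\asymp\frac\Delta n+R_n(P).
\]
\end{theorem}

Thus the three ways of hiding a change account for the whole difficulty of the problem. The proof is a cycle of three inequalities, established in Sections~\ref{sec:test}, \ref{sec:lower} and~\ref{sec:duality}.

For the two-sample problem, let $\hat P_N$ be the empirical distribution of $N$ reads from $P$, and put $L_N=\max_P\E Z(\hat P_N,P)$.

\begin{theorem}
\label{thm:two}
For every distance of $L^1$ type on a finite set and all $m\ge n\ge1$,
\begin{equation}
\label{eq:two}
r_{m,n}\asymp r_n+L_{\lceil n\sqrt m\rceil}.
\end{equation}
Moreover, for every $N\ge1$,
\begin{equation}
\label{eq:sqrt}
L_{n^2}\lesssim r_n\lesssim L_N+\Delta\sqrt N/n.
\end{equation}
\end{theorem}

Suppose, for instance, that $N$ reads suffice to estimate every community to accuracy $\varepsilon$, in the sense that $L_N\le\varepsilon$. Then differences larger than a constant times $\varepsilon$ can be detected with $(\Delta/\varepsilon)\sqrt N$ reads when one community is known. When neither is known, the larger of this number and $N^{2/3}$ suffices for each sample. Conversely, if $n$ reads suffice for these two tasks, then $n^2$ and $n^{3/2}$ reads respectively suffice for estimation to a comparable accuracy. The exponents $1/2$ and $2/3$, familiar from total variation, therefore belong to every distance of $L^1$ type.

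We prove Theorem~\ref{thm:two} in Section~\ref{sec:two}. In Section~\ref{sec:examples} we reduce Theorem~\ref{thm:local} to integrals over the tree for point placements, and we treat some other distances. In Section~\ref{sec:discussion} we show that a permutation test attains \eqref{eq:two}, and that \eqref{eq:two} fails for general norms.

\section{A reweighted quadratic test}
\label{sec:test}

The weights $a$ define a Euclidean norm $|y|_a^2=\sum_uy_u^2/a_u$, and the Cauchy-Schwarz inequality gives
\begin{equation}
\label{eq:CS}
\|y\|\le\Big(\sum_ua_u\Big)^{1/2}|y|_a.
\end{equation}
This passage from $L^1$ to a weighted $L^2$ is the change of density used in factorization theory (Maurey, 1974). In this Euclidean space $K(x,y)$ is the inner product of $\psi(x)$ and $\psi(y)$. Consequently $\|K\|_P$ is the Hilbert-Schmidt norm of $\E_P[\psi\otimes\psi]$.

The program \eqref{eq:program} controls this norm only under the null hypothesis, and it may be far larger under an alternative. The next lemma shows that a two-sided test is not harmed by this.

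\begin{lemma}
\label{lem:hilbert}
There is an absolute constant $C_0$ for which the following holds. Given $n$ independent copies of a random vector $\xi$ in a Euclidean space, with unknown law and $|\xi|\le n$, there is a test that
\begin{enumerate}
\item accepts with probability at least $0.9$ if $\E\xi=0$ and $\|\E[\xi\otimes\xi]\|_\HS\le n$;
\item rejects with probability at least $0.9$ if $|\E\xi|>C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=2^{13}$ and $C_0=8k$. If $n<2k$, case (2) cannot occur and we always accept. Otherwise form $k$ pairs of disjoint blocks, each of size $b=\lfloor n/2k\rfloor\ge n/4k$. Reject if, for some pair, the two block averages $U,U'$ satisfy $|\langle U,U'\rangle|\ge16k^{3/2}$.

Let $M=\E[U\otimes U]$ and $v=\|M\|_\HS$, so that $\E\langle U,U'\rangle^2=v^2$. In case (1), $v\le n/b\le4k$. By Chebyshev's inequality we reject with probability at most $1/16$.

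In case (2), write $U=\mu+\sum_iy_i$, where $\mu=\E\xi$ and $y_i=(\xi_i-\mu)/b$. Write $U'=\mu+\sum_jy_j'$ similarly. Then $M=\mu\otimes\mu+\sum_i\E[y_i\otimes y_i]$ and
\[
|y_i|^2\le(8k)^2\le|\mu|^2\le v.
\]
For a non-negative definite operator $H$, expanding the fourth power of a sum of independent centered vectors gives
\begin{equation}
\label{eq:fourth}
\E\langle U,HU\rangle^2\le24(\tr HM)^2+8\sum_i\E\langle y_i,Hy_i\rangle^2.
\end{equation}
Both $\langle y_i,My_i\rangle$ and $\langle y_i,y_j'\rangle^2$ are at most $v^2$, and in each case the expectations sum to at most $v^2$. Hence
\[
\sum_i\E\langle y_i,My_i\rangle^2\le v^4,\qquad\sum_{i,j}\E\langle y_i,y_j'\rangle^4\le v^4.
\]
Apply \eqref{eq:fourth} to $U'$, first with $H=M$ and then, conditionally on $y_i$, with $H=y_i\otimes y_i$. This gives
\[
\E\langle U',MU'\rangle^2\le32v^4,\qquad\sum_i\E\langle y_i,U'\rangle^4\le32v^4.
\]
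Now apply it to $U$ with $H=U'\otimes U'$ to obtain $\E\langle U,U'\rangle^4\le1024v^4$. By the Paley-Zygmund inequality, $|\langle U,U'\rangle|\ge v/2\ge32k^2$ with probability at least $2^{-11}$. All $k$ pairs fail to reject with probability at most $e^{-4}$.
\end{proof}

\begin{proposition}
\label{prop:upper}
We have $r_n(P)\lesssim\Delta/n+R_n(P)$.
\end{proposition}

\begin{proof}
Let $\varepsilon>\Delta/n+R_n(P)$, and choose $a,\psi,z$ so that each term in \eqref{eq:program} is at most $\varepsilon$. Put $h(x)=\|\phi(x)-z-\psi(x)\|$. We have $|\psi(x)|_a\le n\sqrt\varepsilon$, so $\|\psi(x)\|\le n\varepsilon$ by \eqref{eq:CS}. It follows that $\|\E_P\phi-z\|\le(n+1)\varepsilon$ and $h\le4n\varepsilon$.

For a read $X$, set $\xi=(\psi(X)-\E_P\psi)/(2\sqrt\varepsilon)$, so that $|\xi|_a\le n$. Reject if the test of Lemma~\ref{lem:hilbert} rejects or if the sample mean of $h$ exceeds $10\varepsilon$.

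Under $P$, the vector $\xi$ is centered and its covariance is dominated by $\E_P[\psi\otimes\psi]/4\varepsilon$. Case (1) of the lemma applies. Together with Markov's inequality for $h$, this bounds the rejection probability by $0.2$.

For any $Q$, \eqref{eq:CS} gives
\[
Z(P,Q)\le\E_Qh+\varepsilon+2\varepsilon|\E_Q\xi|_a.
\]
Suppose that $Z(P,Q)>(101+2C_0)\varepsilon$. Then either case (2) of the lemma applies or $\E_Qh>100\varepsilon$. In the latter case the sample mean of $h$ has variance at most $4\varepsilon\E_Qh\le(\E_Qh)^2/25$. In both cases we reject with probability at least $0.9$.
\end{proof}

\section{Changes that cannot be detected}
\label{sec:lower}

In this section we prove the following lower bound.

\begin{proposition}
\label{prop:lower}
We have $\Delta/n+A_n(P)+B_n(P)\lesssim r_n(P)$.
\end{proposition}

For the first term, choose $x$ with $\|\phi_P(x)\|\ge\Delta/2$ and put $Q=(1-\frac1{4n})P+\frac1{4n}\delta_x$. The laws of $n$ reads from $P$ and from $Q$ are within $1/4$ in total variation. Hence $r_n(P)\ge\Delta/8n$.

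For the other terms we use random alternatives, as is customary (Ingster and Suslina, 2003). A \emph{Poisson sample} with intensity $M$ consists of independent Poisson counts with means $M(x)$, conditionally on $M$ if $M$ is random. We write $|M|$ for the total mass.

\begin{lemma}
\label{lem:mixture}
For each $\alpha\in(0,1)$ there is an integer $k=k(\alpha)$ for which the following holds. Suppose that a random non-negative measure $M$ on $\X$ satisfies
\[
\PP\Big\{\tfrac12\le|M|\le2,\ \Big\|\sum_xM(x)\phi_P(x)\Big\|>2\varepsilon\Big\}\ge\alpha.
\]
Suppose also that the laws of the Poisson samples with intensities $knM$ and $knP$ are within $\alpha/4$ in total variation. Then $r_n(P)\ge\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that $r_n(P)<\varepsilon$. A majority vote over $j=j(\alpha)$ runs gives a test at radius $\varepsilon$ on $jn$ reads, with both error probabilities at most $\alpha/8$. Choose $k$ so that, for all $n$, a Poisson variable with mean $kn/2$ is less than $jn$ with probability at most $\alpha/8$.

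Apply the test to $jn$ randomly chosen points of the Poisson sample, and accept if there are too few points. With intensity $knP$ we reject with probability at most $\alpha/8$. On the displayed event $Z(P,M/|M|)>\varepsilon$, so with intensity $knM$ we reject with probability at least $3\alpha/4$. This contradicts the bound on total variation.
\end{proof}

\subsection{Clumps}

Fix $t$ as in the definition of $B_n(P)$, and put
\[
Y=\sum_xt(x)\nu_x\phi_P(x),\qquad M(x)=(1-\eta)P(x)+\eta\,t(x)\nu_x,
\]
where $\eta\le1/4$ is to be chosen. We may suppose that $\E\|Y\|\ge4\Delta/n$, since otherwise $\E\|Y\|\lesssim r_n(P)$ already. The Efron-Stein inequality bounds the variance of $\|Y\|$ by $\Delta^2\E_Pt\le\Delta^2/n^2$. Also, $|M|$ has mean one and variance at most $\eta^2$. The first hypothesis of Lemma~\ref{lem:mixture} therefore holds with $\alpha=1/2$ and $\varepsilon=\eta\E\|Y\|/4$.

Put $\theta=kn\eta$. With intensity $knM$, each clump at $x$ yields a Poisson number of reads with mean $\theta t(x)$. The number of clumps at $x$ that yield exactly one read is Poisson with mean $\theta P(x)e^{-\theta t(x)}$. This differs from $\theta P(x)$ by at most $\theta^2t(x)P(x)$. The expected number of clumps at $x$ that yield two or more reads is at most $\theta^2t(x)P(x)/2$.

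The two Poisson samples can thus be coupled to agree except with probability $\frac32\theta^2\E_Pt\le\frac32k^2\eta^2$. Taking $\eta$ to be a small absolute constant proves that $B_n(P)\lesssim r_n(P)$.

\subsection{Tilts}

For $f:\X\to\R$, write $|f|_G^2=\langle f\otimes f,G\rangle_P$. Then
\begin{equation}
\label{eq:A}
A_n(P)=\sqrt{2/\pi}\,\Lambda,\qquad\text{where }\Lambda=\max_{G\in\G_n(P)}\sum_u|\phi_{P,u}|_G.
\end{equation}
Fix a maximizer $G$, and suppose that $\Lambda>0$.

A Gaussian tilt can make masses negative. We need a bounded field that has a comparable effect on every coordinate at once, and we obtain it from the tensor construction of Krivine (1979). Write $G(x,y)=\langle z_x,z_y\rangle$ with $|z_x|\le1$. Recall that, for $|s|\le1$,
\[
\arcsin s=\sum_{j\ge0}\beta_js^{2j+1},\qquad\asinh s=\sum_{j\ge0}(-1)^j\beta_js^{2j+1},
\]
with $\beta_j>0$. For $|z|\le1$ set
\[
v(z)=\bigoplus_j\sqrt{\beta_j}\,z^{\otimes(2j+1)},\qquad v'(z)=\bigoplus_j(-1)^j\sqrt{\beta_j}\,z^{\otimes(2j+1)}.
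\]
With $v_x=v(z_x)$, we have $\langle v_x,v_y\rangle=\arcsin G(x,y)$ and $\langle v_x,v'(z)\rangle=\asinh\langle z_x,z\rangle$.

Let $\zeta$ be the centered Gaussian process on this Hilbert space whose covariance is the inner product. Define
\[
g(x)=c_x\sin\zeta(v_x),\qquad c_x=\exp\big(|v_x|^2/2-\pi/4\big)\le1.
\]
The identity $\E[\sin\zeta(v)\sin\zeta(w)]=e^{-(|v|^2+|w|^2)/2}\sinh\langle v,w\rangle$ has two consequences.

First, for each unit vector $z$,
\[
\E\big[g(x)\sin\zeta(v'(z))\big]=e^{-\pi/2}\langle z_x,z\rangle.
\]
Take $z$ in the direction of $\sum_xP(x)f(x)z_x$. It follows that $\E|\sum_xP(x)g(x)f(x)|\ge|f|_G/5$ for every $f$.

Second, the covariance of $g$ is $G'=e^{-\pi/2}\sinh(\arcsin G)$, taken entrywise. By convexity $|G'|\le|G|$ entrywise, so $G'\in\G_n(P)$.

For $Y=\sum_xP(x)g(x)\phi_P(x)$, these two facts give
\[
\E\|Y\|\ge\Lambda/5,\qquad(\E\|Y\|^2)^{1/2}\le\sum_u|\phi_{P,u}|_{G'}\le\Lambda.
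\]
By the Paley-Zygmund inequality, $\|Y\|>\Lambda/10$ with probability at least $1/100$. For $\eta\le1/2$, the measure $M=(1+\eta g)P$ therefore satisfies the first hypothesis of Lemma~\ref{lem:mixture}, with $\alpha=1/100$ and $\varepsilon=\eta\Lambda/20$.

It remains to show that this tilt is hidden. Let $g'$ be built from an independent copy $\zeta'$ of $\zeta$. The $\chi^2$ divergence between the two Poisson samples satisfies
\[
1+\chi^2=\E\exp\Big(kn\eta^2\sum_xP(x)g(x)g'(x)\Big).
\]
Regard $\zeta$ and $\zeta'$ as standard Gaussian vectors in the span of the $v_x$. We use the Maurey-Pisier inequality (Pisier, 1986): if $F$ is smooth with bounded gradient and $\E F(\zeta)=0$, then
\[
\E e^{F(\zeta)}\le\E e^{(\pi/2)\langle\nabla F(\zeta),\omega\rangle},
\]
where $\omega$ is an independent standard Gaussian vector.

The exponent in the formula for $1+\chi^2$ is odd in $\zeta$, so the inequality applies in that variable. The resulting exponent is odd in $\zeta'$, so it applies a second time. We obtain $1+\chi^2\le\E e^{\langle\omega,H\omega'\rangle}$, where $\omega,\omega'$ are independent of each other and of
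\[
H=\frac{\pi^2}4kn\eta^2\sum_xP(x)c_x^2\cos\zeta(v_x)\cos\zeta'(v_x)\,v_x\otimes v_x.
\]
Since $|\langle v_x,v_y\rangle|\le\frac\pi2|G(x,y)|$, we always have $\|H\|_\HS\le4kn\eta^2\|G\|_P\le4k\eta^2$. If $4k\eta^2<1$ and $h_j$ are the eigenvalues of $H$, then
\[
1+\chi^2\le\E\prod_j(1-h_j^2)^{-1/2}\le(1-16k^2\eta^4)^{-1/2}.
\]
A small absolute $\eta$ gives the second hypothesis of Lemma~\ref{lem:mixture}. This completes the proof of Proposition~\ref{prop:lower}.

\section{Duality between tests and hidden changes}
\label{sec:duality}

We now show that if neither tilts nor clumps can move $P$ far, then \eqref{eq:program} has a small value. We use the minimax theorem in the following form (Sion, 1958). For a continuous function that is convex in its first variable and affine in its second, the infimum over a convex set and the maximum over a compact convex set may be interchanged.

Two elementary inequalities will be needed. For non-negative definite $K$,
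\begin{equation}
\label{eq:diag}
\frac{\|K\|_P}n\le\max_{G\in\G_n(P)}\langle K,G\rangle_P+\frac{\max_xK(x,x)}{n^2}.
\end{equation}
Indeed, either $n\|K\|_P\le\max_xK(x,x)$, or $K/(n\|K\|_P)$ belongs to $\G_n(P)$. Also, the entries of any $G\in\G_n(P)$ lie in $[-1,1]$, so
\begin{equation}
\label{eq:GL1}
|f|_G\le\E_P|f|.
\end{equation}

The next lemma is a case of the moment estimates of Marcus and Rosi\'nski (2001). We include a short proof.

\begin{lemma}
\label{lem:poisson}
Let $t>0$, let the $\nu_x$ be independent Poisson variables with means $P(x)/t(x)$, and put $Y=\sum_xf(x)\big(t(x)\nu_x-P(x)\big)$. There is a function $f'$, vanishing off the support of $P$, such that
\[
\big(\E_P[tf'^2]\big)^{1/2}+\E_P|f-f'|\lesssim\E|Y|.
\]
\end{lemma}

\begin{proof}
Put $b=2\E|Y|$. If $b=0$, then $f$ vanishes on the support of $P$ and we take $f'=0$. Otherwise $|\E e^{isY}|\ge1/2$ for $0<s\le1/b$, and hence
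\[
\sum_x\frac{P(x)}{t(x)}\big(1-\cos(st(x)f(x))\big)=-\log|\E e^{isY}|\le2\E[1-\cos sY].
\]
Divide by $s^2$ and integrate over $(0,1/b)$. The right side becomes at most $\pi b/2$. Since $1-\cos w\ge w^2/3$ for $|w|\le1$, the left side becomes at least $\frac13\E_P\min(tf^2/b,|f|)$. Now take $f'=f$ at those points of the support where $t|f|\le b$, and $f'=0$ elsewhere.
\end{proof}

\begin{proposition}
\label{prop:duality}
We have $R_n(P)\lesssim A_n(P)+B_n(P)$.
\end{proposition}

\begin{proof}
Take $z=\E_P\phi$. Let $\sigma$ range over non-negative functions on $\X$ with sum at most $n^{-2}$, and let $G$ range over $\G_n(P)$. By \eqref{eq:diag},
\[
R_n(P)\le\inf_{a,\psi}\max_{G,\sigma}\sum_u\Big[a_u+\frac{|\psi_u|_G^2+2\sum_x\sigma(x)\psi_u(x)^2}{a_u}+\E_P|\phi_{P,u}-\psi_u|\Big].
\]
Interchange the infimum and the maximum, and fix a maximizing pair $(G,\sigma)$. The infimum now separates over the coordinates. Optimizing $a_u$ and using \eqref{eq:GL1}, we find that
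\[
R_n(P)\le2\sum_u|\phi_{P,u}|_G+3\sum_u\inf_{\psi_u}\Big[\Big(\sum_x\sigma(x)\psi_u(x)^2\Big)^{1/2}+\E_P|\phi_{P,u}-\psi_u|\Big].
\]
The first sum is $\lesssim A_n(P)$ by \eqref{eq:A}.

On the support of $P$, put $t=\frac12(\sigma/P+n^{-2})$. Then $\E_Pt\le n^{-2}$, and $\sigma\le2tP$ on the support. Apply Lemma~\ref{lem:poisson} with this one $t$ to every $\phi_{P,u}$. It follows that the second sum is $\lesssim B_n(P)$.
\end{proof}

Propositions~\ref{prop:upper}, \ref{prop:lower} and~\ref{prop:duality} together prove Theorem~\ref{thm:local}.

\section{Comparing two unknown communities}
\label{sec:two}

\subsection{Estimation and goodness of fit}

Let $S_j$ be the sum of $\phi_P$ over $j$ reads from $P$. By Jensen's inequality and the triangle inequality, $\E\|S_j\|$ is non-decreasing and subadditive, and $\E\|S_j\|/j$ is non-increasing. Thus
\begin{equation}
\label{eq:Lscale}
L_{N'}\le L_N\le(N'/N)L_{N'}\qquad\text{for }N\le N'.
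\end{equation}
If $J$ is an independent Poisson variable with integer mean $N$, then $\PP\{J\ge N\}\ge1/2$ and $\E\lceil J/N\rceil\le2$. Hence
\begin{equation}
\label{eq:depoisson}
\tfrac12\E\|S_N\|\le\E\|S_J\|\le2\E\|S_N\|.
\end{equation}
When $t$ is the constant $1/N$, the sum in the definition of $B_n(P)$ has the law of $S_J/N$. Taking $N=n^2$, we obtain $L_{n^2}\lesssim r_n$ from Theorem~\ref{thm:local}.

A small estimation error yields one approximation $\psi$ that serves for all communities.

\begin{lemma}
\label{lem:uniform}
For every $N$ there are $a^0,\psi,z$ and $\varepsilon\lesssim L_N$ such that, for all $x$,
\begin{equation}
\label{eq:uniform}
\sum_ua^0_u\le\varepsilon,\qquad|\psi(x)|_{a^0}^2\le N\varepsilon,\qquad\|\phi(x)-z-\psi(x)\|\le\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to bound
\[
\inf_{a,\psi,z}\max_P\Big\{\sum_ua_u+\frac1N\E_P|\psi|_a^2+\E_P\|\phi-z-\psi\|\Big\}
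\]
by a constant times $L_N$. Interchange the infimum and the maximum. For fixed $P$, take $z=\E_P\phi$, optimize $a$, and apply Lemma~\ref{lem:poisson} to each coordinate with $t=1/N$. The result is $\lesssim\E\|S_J\|/N$, which is at most $2L_N$ by \eqref{eq:depoisson}.
\end{proof}

We can now finish the proof of \eqref{eq:sqrt}. Since $r_n\le\Delta$, we may assume that $N\le n^2$. Use \eqref{eq:uniform}, and write $\psi_P=\psi-\E_P\psi$. Then $\|\phi_P-\psi_P\|\le2\varepsilon$ everywhere. Replacing $\phi_P$ by $\psi_P$ therefore changes each of $A_n(P)$ and $B_n(P)$ by at most $2\varepsilon$.

After this replacement, the clump sum has second moment at most $4N\varepsilon/n^2$ in the norm $|\cdot|_{a^0}$. Hence $B_n(P)\le4\varepsilon$ by \eqref{eq:CS}.

For a tilt, split $\gamma=\gamma_1+\gamma_2$ according to whether the eigenvalues of $G$ on $L^2(P)$ are at most $1/N$ or larger. The contribution of $\gamma_1$ has second moment at most $\E_P|\psi_P|_{a^0}^2/N\le\varepsilon$ in the norm $|\cdot|_{a^0}$, so its expected $\ell^1$ norm is at most $\varepsilon$. The larger eigenvalues sum to at most $N\|G\|_P^2\le N/n^2$, so $\gamma_2$ contributes at most $(\Delta+2\varepsilon)\sqrt N/n$. Theorem~\ref{thm:local} now gives \eqref{eq:sqrt}.

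We turn to \eqref{eq:two}. A tester who knows $P$ can simulate the first sample, so $r_{m,n}\ge r_n$. Because $L_{n^2}\lesssim r_n$, the case $m>n^2$ follows from the case $m=n^2$ by discarding reads. The case $m=n=1$ follows from $r_1\asymp\Delta$. For the rest of the section, assume that $2\le n\le m\le n^2$ and put $N=\lceil n\sqrt m\rceil$. Then $m\le N\le n^2$.

\subsection{Choosing the weights from the data}
\label{SS:pilot}

We spend half of the larger sample on choosing weights, as Diakonikolas and Kane (2016) do for total variation. Fix $\varepsilon\asymp r_n+L_N$ and $a^0,\psi,z$ satisfying \eqref{eq:uniform}. For a distribution $D$ on $\X$, let $\Sigma_D$ be the covariance matrix of $\psi$ under $D$. The Hilbert-Schmidt norm associated with $|\cdot|_a$ is given by
\[
\|\Sigma\|_a^2=\sum_{u,v}\frac{\Sigma_{uv}^2}{a_ua_v},
\]
and it decreases as $a$ increases.

For every $D$ there are weights $a=a(D)$ such that
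\begin{equation}
\label{eq:adapted}
a\ge a^0,\qquad\sum_ua_u\lesssim\varepsilon,\qquad\|\Sigma_D\|_a\lesssim n\varepsilon.
\end{equation}
To see this, use the minimax theorem, \eqref{eq:GL1} and Proposition~\ref{prop:lower}, all with $D$ in place of $P$:
\[
\inf_a\max_{G\in\G_n(D)}\sum_u\Big(a_u+\frac{|\psi_{D,u}|_G^2}{a_u}\Big)=2\max_{G\in\G_n(D)}\sum_u|\psi_{D,u}|_G\lesssim A_n(D)+\varepsilon\lesssim\varepsilon.
\]
Add $a^0$ to a near-minimizer. The kernel built from $\psi_D$ and these weights has diagonal at most $4N\varepsilon\le4n^2\varepsilon$. Inequality \eqref{eq:diag} then gives \eqref{eq:adapted}.

Let $D$ be the empirical distribution of $m'=\lfloor m/2\rfloor$ reads from $P$, and take $a=a(D)$. We have
\[
\Sigma_D=\E_D[\psi_P\otimes\psi_P]-\E_D\psi_P\otimes\E_D\psi_P
\]
and $|\psi_P|_{a^0}^2\le4N\varepsilon$. Second moment calculations for the two terms give
\[
\E\|\Sigma_D-\Sigma_P\|_{a^0}\le\frac{4N\varepsilon}{\sqrt{m'}}+\frac{4N\varepsilon}{m'}\lesssim n\varepsilon.
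\]
This is the step that dictates the choice of $N$. Since $a\ge a^0$, it follows that $\|\Sigma_P\|_a\lesssim n\varepsilon$ with probability at least $0.9$.

Form $\lceil n/2\rceil$ pairs $(X,X')$ of unused reads, with one member from each sample. Conditionally on $D$, apply Lemma~\ref{lem:hilbert} in the norm $|\cdot|_a$ to
\[
\xi=\frac{\psi(X)-\psi(X')}{C_1\sqrt\varepsilon}.
\]
If $C_1$ is a large absolute constant, then $|\xi|_a\le\lceil n/2\rceil$ always. When $P=Q$, case (1) of the lemma holds on the event above, so we reject with probability at most $0.2$. In general, \eqref{eq:CS} gives $Z(P,Q)\lesssim\varepsilon(1+|\E\xi|_a)$ for every value of $D$. Case (2) therefore holds once $Z(P,Q)$ is a large enough multiple of $\varepsilon$. This proves the upper bound in \eqref{eq:two}.

\subsection{Hiding a change among abundant types}

It remains to prove that $L_N\lesssim r_{m,n}$. We use the heavy and light elements of Batu et al.\ (2013), in essentially the form given by Diakonikolas and Kane (2016), and we map them randomly into $\X$.

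Let $N'=C_2N$, where $C_2$ is a large absolute integer chosen below. By \eqref{eq:Lscale}, it is enough to show that $L_{N'}\lesssim r_{m,n}$. Testing a fair coin supported on two types at distance $\Delta$ shows that $r_n\gtrsim\Delta/\sqrt n$. We may therefore assume that $L_{N'}\ge100\Delta/\sqrt{N'}$.

Let $P$ attain $L_{N'}$, and put $s=m/N'\le1/2$. For each label $j\le N'$, independently choose a type $x_j$ from $P$, a Bernoulli variable $H_j$ with mean $s$, and a uniform sign $e_j$. Set
\[
M=\sum_j\Big(\frac{H_j}m+\frac1{N'}\Big)\delta_{x_j},\qquad M'=M+\frac1{N'}\sum_je_j\delta_{x_j}.
\]
We compare the pair $(M,M)$ with the pair $(M,M')$.

Let $Y=\sum_je_j\phi_P(x_j)/N'$ and $\bar e=\sum_je_j/N'$. Centering $\phi$ at its mean under $M/|M|$ shows that
\[
Z\Big(\frac M{|M|},\frac{M'}{|M'|}\Big)\ge\frac{\|Y\|-\Delta|\bar e|}{|M'|}.
\]
Symmetrization gives $\E\|Y\|\ge L_{N'}/2$. The variances of $\|Y\|$ and $\Delta\bar e$ are at most $\Delta^2/N'$. Also, $|M|\ge1$, $|M'|\ge1+\bar e$ and $\E|M'|=2$. Hence, with probability at least $1/2$, we have $|M'|\ge1/2$ and the distance above exceeds $L_{N'}/200$.

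Suppose that $r_{m,n}<L_{N'}/200$. Amplify the test as in the proof of Lemma~\ref{lem:mixture}. For an absolute integer $k$ that does not depend on $C_2$, the pairs of Poisson samples with intensities $(kmM,knM)$ and $(kmM,knM')$ then differ by more than $1/8$ in total variation. We show that this is impossible, even if the $x_j$ and the counts for each label are revealed.

Put $q=n/m$. For one label, the two counts have means $k(H+s)$ and $kq(H+s+es)$, where $e=0$ for the first pair of intensities and $e=\pm1$ for the second. Let $p_0(i,l)$ and $p_1(i,l)$ be the corresponding laws. Considering only $H=1$ gives
\[
p_0(i,l)\ge\frac{s\,e^{-4k}q^l}{i!\,l!}.
\]
Below, $C$ denotes constants that depend only on $k$. On $[0,2kq]$, the second derivative of $y\mapsto e^{-y}y^l/l!$ is at most $C^{l+1}q^{(l-2)_+}/l!$ in absolute value. Averaging over the sign cancels the first order term, so
\[
|p_1(i,l)-p_0(i,l)|\le\frac{C^{i+l+1}s^2q^{\max(l,2)}}{i!\,l!}.
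\]
Since $2\max(l,2)-l\ge2$, the $\chi^2$ divergence for one label is at most $Cs^3q^2$. The labels are independent, and $N's^3q^2=mn^2/N'^2\le C_2^{-2}$. The total divergence is thus at most $\exp(C/C_2^2)-1$. For large $C_2$ this is a contradiction, which completes the proof of Theorem~\ref{thm:two}.

\section{Example applications}
\label{sec:examples}

\subsection{Weighted UniFrac}

Let $\X$ be a finite subset of $T$, with point placements. Root $T$ at a median $\rho$ of $P$, so that each component of $T\setminus\{\rho\}$ has mass at most $1/2$. This does not change the distance. Put $p(u)=P(\tau(u))$. For a bounded measurable function $w\ge0$ on $T$, put $W(u)=\int_{[\rho,u]}w\,d\lambda$.

\begin{corollary}
\label{cor:tree}
For point placements on any finite tree, rooted at a median of $P$,
\[
r_n(P)\asymp\frac\Delta n+\inf_w\Big\{\int_T\min\Big(p,\frac1w\Big)d\lambda+\frac1n\Big(\int_Tp^2\,w\,W\,d\lambda\Big)^{1/2}\Big\}.
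\]
\end{corollary}

\begin{proof}
Call the infimum $V$. Put $f_u=1_{\tau(u)}$ and $\Lambda=\max_{G\in\G_n(P)}\int_T|f_u|_G\,\lambda(du)$. By Theorem~\ref{thm:local}, it suffices to prove that
\[
\Lambda\lesssim A_n(P),\qquad\Lambda\lesssim V,\qquad V+R_n(P)\lesssim\Lambda.
\]

Assign signs greedily to the components of $T\setminus\{\rho\}$, and assign zero to $\rho$. This gives a function $g$ with $|\E_Pg|\le1/2$. The kernel $G=g\otimes g/n$ satisfies $|f_u-p(u)|_G\ge p(u)/(2\sqrt n)$ for $u\ne\rho$. Hence $n^{-1/2}\int p\,d\lambda\lesssim A_n(P)$. For every $G\in\G_n(P)$ we have $|f_u|_G\le|f_u-p(u)|_G+p(u)/\sqrt n$, and the first inequality follows.

The kernel $K_w=\int w(u)f_u\otimes f_u\,\lambda(du)$ satisfies $\|K_w\|_P^2=2\int p^2wW\,d\lambda$, because any two of the subtrees $\tau(u)$ are nested or disjoint. By \eqref{eq:GL1},
\[
|f_u|_G\le\min\big(p(u),1/w(u)\big)+w(u)|f_u|_G^2.
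\]
Integration gives the second inequality.

If $\Lambda=0$, then $P=\delta_\rho$ and $V=R_n(P)=0$. Otherwise, regard $\rho$ and the points of $\X$ as vertices. The minimax theorem provides a positive $w$, constant on each edge, such that
\[
\int_T\frac{d\lambda}w+\max_{G\in\G_n(P)}\langle K_w,G\rangle_P\le3\Lambda.
\]
Let $F=\{W>n^2\Lambda\}$ and $w'=w1_{T\setminus F}$. The diagonal of $K_{w'}$ is at most $n^2\Lambda$, so \eqref{eq:diag} gives $\|K_{w'}\|_P\le4n\Lambda$.

For each component $F_i$ of $F$, the kernel $K_{w'}$ equals $n^2\Lambda$ on $F_i\times F_i$. Thus $\sum_iP(F_i)^2\le16/n^2$, and $G=\frac14\sum_i1_{F_i}\otimes1_{F_i}$ belongs to $\G_n(P)$. For this $G$ we have $|f_u|_G=p(u)/2$ on $F$, so $\int_Fp\,d\lambda\le2\Lambda$. Using $w'$ in the definition of $V$ now gives $V\lesssim\Lambda$.

Finally, subdivide $T$ at the boundary of $F$. On each edge outside $F$, take $\psi=\phi$ and let $a$ be the length of the edge divided by $w$. On the other edges, take $\psi=0$ and let $a$ tend to zero. With $z=0$, this gives $R_n(P)\lesssim\Lambda$.
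\end{proof}

On a star with unit edges and leaf masses $p_i\le1/2$, weights proportional to $p_i^{-2/3}$ give the value $n^{-1/2}(\sum_ip_i^{2/3})^{3/4}$, up to a constant. Setting $w=0$ on the rarest leaves gives the truncation of Valiant and Valiant. Corollary~\ref{cor:tree} is the form that their $2/3$-norm takes on a phylogeny.

\subsection{Spread placements}

The last proof shows that $r_n(P)\asymp\Delta/n+A_n(P)$ for point placements. For spread placements the clumps cannot be omitted.

Let $n\ge2$, let $P$ be uniform on $\{1,\dots,n^2\}^k$, and let $Z$ be the average of the $\ell^1$ distances between the $k$ coordinate marginals. Here $\Delta=2$. The centered conditional expectations of a field $\gamma$ given the separate coordinates are orthogonal in $L^2(P)$, so $A_n(P)\le k^{-1/2}$. On the other hand, with $t=n^{-2}$ each marginal cell receives a Poisson number of clumps with mean one, so $B_n(P)\ge2/e-1/n$. For large $k$ and $n$, clumps alone determine the detection limit.

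\subsection{$Z_2$ and kernel distances}

Suppose that $Z$ is a Euclidean distance between means, and let $K(x,y)$ be the inner product of $\phi_P(x)$ and $\phi_P(y)$. Then
\[
r_n(P)\asymp\Delta/n+\big(\|K\|_P/n\big)^{1/2}.
\]
The upper bound is Lemma~\ref{lem:hilbert}, applied to a multiple of $\phi_P$. For the lower bound we may assume that $n\|K\|_P\ge\Delta^2$. Then $G=K/(n\|K\|_P)$ belongs to $\G_n(P)$. The first and second moments of a Gaussian norm are comparable, so $A_n(P)\gtrsim\langle K,G\rangle_P^{1/2}$.

For the distance $Z_2$ of Evans and Matsen, $\|K\|_P$ is the Hilbert-Schmidt norm of the covariance of the process $u\mapsto\pi_X(\tau(u))$. Up to normalization, this covariance is the population version of the kernel in their Gaussian approximation.

\subsection{The KR metric on an arbitrary finite space}

Every metric on $k\ge2$ points is dominated by a random tree metric whose expectation exceeds it by a factor $O(\log k)$ (Fakcharoenphol, Rao and Talwar, 2004). The expected KR distance on this tree is of $L^1$ type. As in Charikar (2002), it lies within the same factor of the original KR distance. Theorems~\ref{thm:local} and~\ref{thm:two} therefore determine $r_n(P)$ and $r_{m,n}$ within a factor $O(\log k)$ for the KR distance on any $k$-point metric space.

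\section{Discussion}
\label{sec:discussion}

\subsection{Calibration by permutation}

The order of \eqref{eq:two} can be attained by a permutation test at any fixed level $\alpha$, with a constant depending on $\alpha$.

Let $\Theta$ be the indicator that a majority of several runs of the test in Subsection~\ref{SS:pilot} reject. Use disjoint batches that together contain at most half of each sample, and take enough runs that both error probabilities are at most $\delta$. Rescaling $a$ in \eqref{eq:program} shows that $r_{n'}\lesssim(n/n')r_n$ for $n'\le n$. With \eqref{eq:Lscale}, this shows that the radius grows by a factor depending only on $\delta$. If $n$ is too small to form the batches, the radius $\Delta$ already suffices.

Suppose that $\Theta$ uses $j$ reads, and put $\theta=n/(m+n)$. After a random permutation of the pooled reads, consider a given sequence of origins for these $j$ reads, of which $i$ are from $Q$. Its probability is the corresponding probability for independent origins, multiplied by
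\[
\frac{\PP\{\mathrm{Bin}(m+n-j,\theta)=n-i\}}{\PP\{\mathrm{Bin}(m+n,\theta)=n\}}.
\]
Since $j\le(m+n)/2$, Stirling's formula bounds this ratio by an absolute constant $C$. With independent origins, all $j$ reads come from the single community $(1-\theta)P+\theta Q$. The expected fraction of permutations with $\Theta=1$ is therefore at most $C\delta$.

Under an alternative beyond the radius, the permutation p-value of $\Theta$ is thus at most $\alpha$ with probability at least $1-\delta-C\delta/\alpha$. It remains to take $\delta$ small.

\subsection{Other distances}

Some restriction on the norm is needed in Theorem~\ref{thm:two}. On a large ordered set, consider the greatest difference between the masses that $P$ and $Q$ give to a union of $k$ intervals. At fixed accuracy, estimation takes order $k$ reads and goodness of fit takes order $k^{1/2}$. Two-sample testing takes order $k^{4/5}$ (Diakonikolas, Kane and Nikishkin, 2015a,b), whereas \eqref{eq:two} would give $k^{2/3}$.

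We do not know whether our theorems extend to all norms of cotype two. Our proofs do not cover $Z_p$ for $p>2$.

\section{Conclusion}

For distances of $L^1$ type, one convex program gives both a goodness-of-fit test of optimal order and, through its dual, the alternatives that defeat every test. In the worst case, the price of not knowing either community is the estimation error at sample size $n\sqrt m$. Both statements apply to the phylogenetic KR metric on any finite tree, with point or spread placements.

The constants in our proofs are large, and we have not tried to tune the tests for practical use. The two-sample result is a worst-case statement over communities. We have also assumed independent reads, so variation between biological replicates is outside the model. A local two-sample theory that includes such variation would be a natural next step.

\end{document}
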